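\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}

\newcommand{\bdim}{\operatorname{bdim}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Complete simple games with superpolynomial Boolean dimension]{Explicit complete simple games with superpolynomial Boolean dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
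\maketitle

{\small \noindent \textbf{Abstract:} The Boolean dimension of a simple game is the length of its shortest description by weighted games, unions, and intersections. A counting argument shows that it can be exponential even for complete simple games, but does not provide an example. We construct complete simple games with $n$ voters whose winning coalitions can be recognized in polynomial time and whose Boolean dimension is $n^{\Theta(\log\log\log n)}$. For a second family, whose winning coalitions can be recognized in $\mathsf{NP}$, the Boolean dimension is $n^{\Theta(\log\log n)}$. Both results are unconditional. In particular, there are regular Boolean functions that have monotone circuits, but no monotone formulas, of polynomial size.}

\section{Introduction}
\noindent
A simple game specifies which coalitions of $n$ voters can pass a proposal. In practice, such a rule is usually written down as a few weighted games joined by ``and'' and ``or''. The smallest number of weighted games in such an expression, counted with multiplicity, is called the Boolean dimension \cite{FEW}. For example, the Lisbon rule of the Council of the European Union has Boolean dimension $3$, see \cite{KN}. If only ``and'' is allowed, one obtains the classical dimension \cite{TZ}. A simple game is complete if its voters are totally ordered by their influence. These games, also known as regular Boolean functions, share the order structure of weighted games, and one may ask whether they also share their short descriptions. O'Dwyer and Slinko \cite{OS} showed that their dimension can be exponential and asked about their Boolean dimension. Kurz \cite{Kurz} proved that it can be exponential too, by comparing the number of complete simple games with the number of short expressions. He also gave explicit games with two types of voters and exponential dimension. However, these have Boolean dimension at most $4$, and he showed that it is at most $tn^t$ for every complete simple game with $t$ types of voters. The counting argument says nothing about rules that can actually be evaluated. It leaves open whether every complete simple game whose outcome can be computed efficiently has a polynomial Boolean dimension.

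Here we show that this is not the case. For all large $n$ we construct a complete simple game with $n$ voters that can be evaluated in polynomial time and has Boolean dimension $n^{\Theta(\log\log\log n)}$. A variant, whose winning coalitions can be recognized in $\mathsf{NP}$, has Boolean dimension $n^{\Theta(\log\log n)}$, see Theorem~\ref{thm_main}. These bounds are far below the one obtained by counting. To our knowledge they are nevertheless the first superpolynomial lower bounds for explicit complete simple games, even for the size of ordinary monotone formulas.

Without completeness such bounds are known: one combines a lower bound for monotone formulas, see e.g.\ \cite{KW,RW}, with the monotone formulas for weighted games from \cite{BW}. These results do not carry over. The usual way to embed a Boolean function into a complete simple game makes the negated variables available to the weighted games, see Example~\ref{ex_negation}. The same happens for slice functions, where by a theorem of Berkowitz \cite{Berkowitz} every superpolynomial monotone lower bound is already a lower bound in the presence of negations, see also \cite{Jukna}. The best bound for the Boolean dimension that we know how to obtain from the embedding is $n^{2-o(1)}$, via a result of Kabanets et al.\ \cite{KKLMO}.

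In our games the voters sit in $\Theta(\log n)$ chambers and vote in delegations, whose size doubles from each chamber to the next. We compare winning coalitions with losing coalitions that contain exactly one more delegation in every chamber. Because of the doubling, these surpluses are small enough for a complete simple game to ignore. A short formula cannot ignore them: we show that each chamber contributes a factor to its length that grows with $n$. The proof assigns signed weights to pairs of a winning and a losing coalition, cf.\ \cite{HJKP}. The weights come from truncating the Fourier expansion of a planted distribution, an idea due to Barak et al.\ \cite{BHKKMP}, and we use them in the way de Rezende, Potechin, and Risse \cite{dRPR} use pseudo-measures in proof complexity. The new ingredient is a truncation that is compatible with the order of the voters.

Section~\ref{sec_preliminaries} contains the definitions and two known tools. The construction and all proofs of the new statements are in Section~\ref{sec_results}.

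\section{Preliminaries}
\label{sec_preliminaries}

We write $[n]=\{1,\dots,n\}$ for the set of voters and call its subsets \emph{coalitions}. Logarithms are to base $2$, and $\mathbb{E}$ denotes the average over a finite set.

\begin{Definition}
A \emph{simple game} is a non-constant map $v\colon 2^{[n]}\to\{0,1\}$ that is monotone with respect to inclusion. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. The game is \emph{weighted} if there are $w_1,\dots,w_n\ge 0$ and $q>0$ such that $S$ wins exactly if $\sum_{i\in S}w_i\ge q$. It is \emph{complete} if the voters can be numbered such that $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $i<j$ and all $S\subseteq [n]\backslash\{i,j\}$.
\end{Definition}

\begin{Definition}
A \emph{monotone formula} is an expression built from variables, $\wedge$, and $\vee$. Its \emph{size} is the number of occurrences of variables. The \emph{Boolean dimension} $\bdim(v)$ is the smallest size of a monotone formula that gives $v$ when suitable weighted games are substituted for its variables.\footnote{This is the definition of \cite{KN,OS}. Our lower bounds remain valid if only formulas of the nested shape displayed in \cite{Kurz} are admitted.}
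\end{Definition}

Constants can be removed from a formula for a non-constant function without increasing its size, so we may also substitute constants for variables. In a \emph{monotone circuit} intermediate results may be reused. A sequence $(v_n)$ of games, where $v_n$ has $n$ voters, is \emph{in $\mathsf{P}$} or \emph{in $\mathsf{NP}$} if the set of the incidence vectors of all its winning coalitions is.

For integers $j\in[n]$ and $q\ge 1$ the \emph{prefix game} $P_{j,q}$ takes the value $1$ at $S$ if and only if $\#(S\cap[j])\ge q$. It is weighted or constant. Every complete simple game is a union of intersections of prefix games, see the proof of \cite[Lemma 3.4]{Kurz}. We need the converse.

\begin{Lemma}
\label{lemma_prefix}
A monotone formula in prefix games is constant or a complete simple game.
\end{Lemma}
\begin{Proof}
No prefix game decreases if we add a voter to a coalition or replace a voter $j$ by a voter $i<j$. Both properties are preserved by $\wedge$ and $\vee$.
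\end{Proof}

\begin{Example}
\label{ex_negation}
For $z\in\{0,1\}^l$ let $S(z)\subseteq[4l]$ contain the voters $4i-3$ and $4i$ if $z_i=1$, and the voters $4i-2$ and $4i-1$ if $z_i=0$. Then $P_{4i-3,2i-1}(S(z))=z_i$ and $P_{4i-1,2i}(S(z))=1-z_i$. So every non-constant Boolean function has the form $z\mapsto v(S(z))$ for a complete simple game $v$. On the other hand, a lower bound for $\bdim(v)$ that only uses the coalitions $S(z)$ is also a lower bound for formulas with negations. For the inner product modulo $2$, \cite[Theorem 1]{KKLMO} gives $\bdim(v)\ge l^{2-o(1)}$.
\end{Example}

Beimel and Weinreb showed that weighted games have monotone circuits of polynomial size, logarithmic depth, and unbounded fan-in. Unfolding these circuits gives:

\begin{Theorem}
\label{thm_BW}
(\cite{BW})\\
There is a constant $c_0$ such that every weighted game with $l\ge 2$ voters is computed by a monotone formula of size at most $2^{c_0\log^2 l}$ in the $l$ individual votes.
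\end{Theorem}

\begin{Lemma}
\label{lemma_KW}
(\cite{KW}, see also \cite{Jukna})\\
Let $\varphi$ be a monotone formula that is true on a set $\cS$ of assignments and false on a set $\cT$. Then $\cS\times\cT$ is the disjoint union of at most $\operatorname{size}(\varphi)$ sets $\cS'\times\cT'$, for each of which some variable is true on all of $\cS'$ and false on all of $\cT'$.
\end{Lemma}
This follows by induction: for $\varphi=\varphi_1\vee\varphi_2$ split $\cS$, and for $\varphi=\varphi_1\wedge\varphi_2$ split $\cT$, according to the value of $\varphi_1$.

\section{Results}
\label{sec_results}

Our games depend on a graph $H=(V,E)$ without isolated vertices, which will later be a complete graph or a binary tree. Let $E_u$ be the set of edges at a vertex $u$ and $\Delta$ be the maximum degree. For $F\subseteq V$ we write $\vol(F)=\sum_{u\in F}\#E_u$, and $\partial(F)$ for the number of edges between $F$ and $V\backslash F$.

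\begin{Definition}
\label{def_cohesive}
For a positive integer $p$, the graph $H$ is \emph{$p$-cohesive} if there is an integer $0\le d_0\le\#E$ with
$$
  \left|\vol(F)-d_0\right|+\partial(F)\ge 36\cdot\#E/p\quad\text{for all }F\subseteq V.
$$
\end{Definition}

Fix a $p$-cohesive graph $H$ and a positive integer $\tau$. We set
$$
  Q=2^\tau,\quad D=Q^p,\quad L=Q^{p+16},\quad h=L^{3p+52},\quad k=2^h.
$$
Further, we fix an integer $\lambda\ge h^2$ and set
$$
  r=2\lambda\cdot\#E,\quad W=D^{2\lambda},\quad M=2rkL,\quad m=2kM+1.
$$
In both applications the game will have $2^{\Theta(r)}$ voters, while its Boolean dimension is at least $Q^r/2^{O(r)}$.

The elements of $A=\{0,\dots,r-1\}$ are called \emph{blocks}. We partition $A$ into sets $A_u$ of size $\lambda\cdot\#E_u$, one for each $u\in V$, and put $A_F=\bigcup_{u\in F}A_u$. A \emph{labeling} is an element $y\in[W]^E$, and $y_u\in[W]^{E_u}$ is its restriction to the edges at $u$. Note that there are $D^r$ labelings.

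The \emph{dyadic intervals of level $\ell$}, where $0\le\ell\le h$, are the $2^\ell$ intervals of length $k/2^\ell$ that partition $[k]$. The elements of
$$
  X=\{0,\dots,h-1\}\times[k]\times\mathbb{Z}_L
$$
are called \emph{tests}. For $x=(\ell,j,\theta)$ let $\theta_x=\theta$ and let $I_x$ be the dyadic interval of level $\ell$ that contains $j$. We denote its lower and upper half by $I_x^-$ and $I_x^+$ and set $i_x=\max I_x^-$. Since $L\le h$, we have
\begin{equation}
  \label{ie_X}
  2\cdot\#X=2hkL\le 2^{h^2}\le 2^\lambda.
\end{equation}

\begin{Definition}
\label{def_game}
The voters of the game $v=v(H,p,\tau,\lambda)$ are, in this order:
\begin{itemize}
  \item $n_0$ consecutive pairs of \emph{table voters}, one pair for each triple $(a,\eta,x)$ with $u\in V$, $a\in A_u$, $\eta\in[W]^{E_u}$, and $x\in X$, in lexicographic order;
  \item the \emph{chambers} $b=0,\dots,2r-1$, where chamber $b$ consists of $m$ consecutive \emph{delegations} of $2^b$ voters each.
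\end{itemize}
If $(a,\eta,x)$ is the $z$th triple, we set $Z_{a,\eta,x}=P_{2z-1,z}$. Let $C_{b,i,q}$ be the prefix game whose prefix ends with the $i$th delegation of chamber $b$ and whose quota is $n_0+kM\left(2^b-1\right)+q2^b$. For $a\in A$, $x\in X$, $u\in V$, and $\eta\in[W]^{E_u}$ let
\begin{align*}
  Y_{a,x}&=\bigvee_{\substack{0\le q\le kM\\ q\equiv\theta_x\ (\mathrm{mod}\ L)}}\left(C_{2a,\,i_xM,\,q}\wedge C_{2a+1,\,m-i_xM,\,kM-q}\right),\\
  v_{u,\eta}&=\bigwedge_{a\in A_u}\ \bigvee_{x\in X}\left(Z_{a,\eta,x}\wedge Y_{a,x}\right).
\end{align*}
With this,
\begin{equation}
  \label{eq_game}
  v=\bigvee_{y\in[W]^E}\ \bigwedge_{u\in V}v_{u,y_u}.
\end{equation}
\end{Definition}

The shape of (\ref{eq_game}) is borrowed from colored subgraph isomorphism near its threshold, see \cite{LRR}. The table voters allow the analysis to use a randomly chosen table although the game itself is explicit. This device goes back to Andreev \cite{Andreev}.

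Next we describe the coalitions that are used for the lower bound. A \emph{table} consists of maps $\phi_a\colon[W]^{E_u}\to X$ for all $u\in V$ and $a\in A_u$. Given a table, each labeling $y$ assigns the test $x_a(y)=\phi_a(y_u)$ to the block $a\in A_u$.

Each block $a$ has $m$ \emph{seats}. Seat $i$ of block $a$ consists of the $i$th delegation of chamber $2a$ and the $(m+1-i)$th delegation of chamber $2a+1$. We divide $[m]$ into $k$ consecutive \emph{cells} of $M$ seats, followed by a \emph{reserve} of $kM+1$ seats. Let $s\in\mathbb{Z}_M^k$, with entries represented in $\{0,\dots,M-1\}$, and let $\varepsilon\in\{0,1\}$. The set $R_\varepsilon(s)\subseteq[m]$ consists of the first $s_j$ seats of the $j$th cell, for all $j\in[k]$, and the first $kM+\varepsilon-\sum_j s_j$ seats of the reserve. Thus $\#R_\varepsilon(s)=kM+\varepsilon$. If $e_j$ denotes the $j$th unit vector, then
\begin{equation}
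  \label{eq_inclusion}
  R_0(s)\subseteq R_1(s+e_j)\quad\text{whenever }s_j\neq M-1.
\end{equation}
We put $\sigma_x(s)=s_1+\dots+s_{i_x}$. As $L$ divides $M$, reducing $\sigma_x$ modulo $L$ gives a surjective homomorphism $\mathbb{Z}_M^k\to\mathbb{Z}_L$.

Let $G=\left(\mathbb{Z}_M^k\right)^A$. Given a table and $s=(s^a)_{a\in A}\in G$, the coalition $S_\varepsilon(s)$ contains, for each block $a$, the voters of the seats in $R_\varepsilon(s^a)$. From the pair $(a,\eta,x)$ of table voters it contains the first voter if $\phi_a(\eta)=x$ and the second voter otherwise. For a labeling $y$ we consider the coset
$$
  G_y=\left\{s\in G\,:\,\sigma_{x_a(y)}(s^a)\equiv\theta_{x_a(y)}\pmod L\text{ for all }a\in A\right\}.
$$

\begin{Lemma}
\label{lemma_coalitions}
For every table the following holds.
\begin{itemize}
  \item[(1)] If $s\in G_y$ for some labeling $y$, then $S_0(s)$ is winning.
  \item[(2)] The coalition $S_1(t)$ is winning for at most $Q^{-15r}\cdot\#G$ elements $t\in G$.
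\end{itemize}
In particular, $v$ is a complete simple game.
\end{Lemma}
\begin{Proof}
We evaluate all games at $S_\varepsilon(s)$. This coalition contains exactly one voter from each pair of table voters, so that $Z_{a,\eta,x}=1$ if and only if $\phi_a(\eta)=x$.

Assume that the coalition contains $\nu$ of the first $i$ delegations of chamber $b$. Since it contains $kM+\varepsilon$ delegations of each earlier chamber, it has
$$
  n_0+(kM+\varepsilon)\left(2^b-1\right)+\nu 2^b
$$
voters in the prefix of $C_{b,i,q}$. As $0\le\varepsilon\left(2^b-1\right)<2^b$, we have $C_{b,i,q}=1$ if and only if $\nu\ge q$. For the two prefix games in a term of $Y_{a,x}$ we have $\nu=\sigma_x(s^a)$ and $\nu=kM+\varepsilon-\sigma_x(s^a)$, respectively. So both are won exactly if $\sigma_x(s^a)-\varepsilon\le q\le\sigma_x(s^a)$. Taking $\varepsilon=0$ and $q=\sigma_x(s^a)$ gives (1).

If $S_1(t)$ is winning, there is a labeling $y$ such that $\sigma_{x_a(y)}(t^a)-\theta_{x_a(y)}$ is congruent to $0$ or $1$ modulo $L$ for all $a\in A$. For a fixed $y$ this holds for a fraction $(2/L)^r$ of all $t\in G$. Now (2) follows from $D^r(2/L)^r=\left(2Q^{-16}\right)^r\le Q^{-15r}$. Thus $v$ is not constant, and Lemma~\ref{lemma_prefix} applies.
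\end{Proof}

By (\ref{eq_inclusion}), no seat of block $a$ explains why $S_0(s)$ wins while $S_1(t)$ loses if $t^a=s^a+e_j$ and $s^a_j\neq M-1$. We study this relation by Fourier analysis, first for a single block. For a test $x$ and a function $f\colon\mathbb{Z}_M^k\to\mathbb{C}$ let
$$
  (K_xf)(s)=\Ex_{j\in I_x^+}f(s+e_j).
$$
The characters of $\mathbb{Z}_M^k$ are the maps $\chi(s)=\prod_j\chi_j^{s_j}$, where $\chi_1,\dots,\chi_k$ are $M$th roots of unity. With $\av_J(\chi)=\Ex_{j\in J}\chi_j$ we have $K_x\chi=\av_{I_x^+}(\chi)\cdot\chi$.

Two characters are called \emph{$x$-equivalent} if they agree on the subgroup where $\sigma_x\equiv 0\pmod L$. This means that one arises from the other by multiplying $\chi_1,\dots,\chi_{i_x}$ by a common $L$th root of unity. In each equivalence class we fix one character that minimizes $\big|\av_{I_x^-}(\chi)-\av_{I_x^+}(\chi)\big|$ and call it the \emph{leader}. Now we split
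$$
  K_x=K_x^0+K_x^1,
$$
where the linear map $K_x^0$ agrees with $K_x$ on the leaders and vanishes on all other characters. Let $\kappa_x(\chi)$ be the eigenvalue of $K_x^1$ at $\chi$. All eigenvalues of $K_x^0$ and $K_x^1$ have absolute value at most $1$. The trivial character is the only member of its class for which the two averages coincide, so it is a leader and
\begin{equation}
  \label{eq_constant}
  K_x^0 1=1,\qquad K_x^1 1=0.
\end{equation}

The next lemma says that a fixed character is almost annihilated by $K_x^1$ for most tests $x$. Hiding a level in this way is familiar from lower bounds for the greater-than function, see e.g.\ \cite{BrW}.

\begin{Lemma}
\label{lemma_levels}
For every character $\chi$ of $\mathbb{Z}_M^k$ the set $B(\chi)=\left\{x\in X\,:\,|\kappa_x(\chi)|>1/L\right\}$ has at most $L^{-3(p+16)}\cdot\#X$ elements.
\end{Lemma}
\begin{Proof}
For a test $x$ let $\alpha=\av_{I_x^-}(\chi)$, $\beta=\av_{I_x^+}(\chi)$, and $\delta_x=|\alpha-\beta|/2$. If $\chi$ is a leader, then $\kappa_x(\chi)=0$. Otherwise $\kappa_x(\chi)=\beta$, and there is an $L$th root of unity $\zeta\neq 1$ with $|\zeta\alpha-\beta|\le|\alpha-\beta|$. Since $|\zeta-1|\ge 2\sin(\pi/L)\ge 4/L$, we get
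$$
  \frac{4}{L}\cdot|\beta|\le|\zeta\beta-\zeta\alpha|+|\zeta\alpha-\beta|\le 4\delta_x.
$$
So $|\kappa_x(\chi)|\le L\delta_x$ in both cases, and every $x\in B(\chi)$ satisfies $\delta_x^2>L^{-4}$.

Let $\mu_\ell$ be the average of $|\av_I(\chi)|^2$ over the dyadic intervals $I$ of level $\ell$. The parallelogram law gives
$$
  \delta_x^2=\frac{|\alpha|^2+|\beta|^2}{2}-\left|\av_{I_x}(\chi)\right|^2,
$$
so that the average of $\delta_x^2$ over the tests of level $\ell$ is $\mu_{\ell+1}-\mu_\ell$. Hence $\Ex_{x\in X}\delta_x^2=(\mu_h-\mu_0)/h\le 1/h$. By Markov's inequality, $\#B(\chi)/\#X\le L^4/h=L^{-3(p+16)}$.
\end{Proof}

We need a table whose entries avoid the sets $B(\chi)$ for all characters at once. Let $u\in V$ and let sets $B_a\subseteq X$ be given for $a\in A_u$. We call $\eta\in[W]^{E_u}$ \emph{exceptional} if $\phi_a(\eta)\in B_a$ for more than $\#A_u/(p+16)$ blocks $a\in A_u$.

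\begin{Lemma}
\label{lemma_table}
There is a table with the following property. For every $u\in V$ and every choice of sets $B_a\subseteq X$ with $\#B_a\le L^{-3(p+16)}\cdot\#X$, where $a\in A_u$, fewer than $\#X$ elements of $[W]^{E_u}$ are exceptional.
\end{Lemma}
\begin{Proof}
We treat each $u$ separately and set $l=\#A_u$. Choose all values $\phi_a(\eta)$ independently and uniformly at random. For fixed sets $B_a$, each $\eta$ is exceptional with probability at most $2^lL^{-3l}$, and these events are independent. There are $D^{2l}\le L^{2l}$ elements $\eta$. So the probability that at least $\#X$ of them are exceptional is at most
$$
  \left(L^{2l}\cdot 2^lL^{-3l}\right)^{\#X}=(2/L)^{l\cdot\#X}.
$$
There are at most $2^{l\cdot\#X}$ choices for the sets $B_a$. Since $L>4$, the property holds with positive probability.
\end{Proof}

From now on we fix such a table. For a labeling $y$ and $U\subseteq A$ let $K_{y,U}$ be the linear map on the functions $G\to\mathbb{C}$ that is the tensor product of the maps $K^1_{x_a(y)}$ for $a\in U$ and $K^0_{x_a(y)}$ for $a\notin U$. For $\cS,\cT\subseteq G$ we define the complex number
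$$
  \Psi_U(\cS\times\cT)=\Ex_{y\in[W]^E}\ \Ex_{s\in G_y}1_\cS(s)\cdot\left(K_{y,U}1_\cT\right)(s).
$$
This expression is bilinear in the two indicator functions. So $\Psi_U$ is given by a weight on each pair $(s,t)\in G\times G$, and it is additive on disjoint unions.

\begin{Lemma}
\label{lemma_norm}
For $U\subseteq A$ let $\gamma(U)=\min_{F\subseteq V}\big(\#(U\triangle A_F)+\lambda\,\partial(F)\big)$. Then, for all $\cS,\cT\subseteq G$,
$$
  \left|\Psi_U(\cS\times\cT)\right|^2\le\frac{\#\cT}{\#G}\cdot Q^{3r+16\cdot\#U}\cdot D^{-\gamma(U)}.
$$
\end{Lemma}
\begin{Proof}
Write $1_\cT=\sum_\chi c_\chi\chi$, where $\chi=(\chi^a)_{a\in A}$ runs through the characters of $G$. By Parseval's identity $\sum_\chi|c_\chi|^2=\#\cT/\#G$.

Fix $y$ and put two characters of $G$ into the same class if their $a$th components are $x_a(y)$-equivalent for all $a\in A$. Characters from different classes are orthogonal on the coset $G_y$, because their quotient is non-trivial on the underlying subgroup. The map $K_{y,U}$ annihilates $\chi$ unless $\chi^a$ is a leader for all $a\notin U$. So at most $L^{\#U}$ characters of each class survive. The eigenvalue at $\chi$ has absolute value at most $\prod_{a\in U}|\kappa_{x_a(y)}(\chi^a)|$. The Cauchy--Schwarz inequality within each class therefore gives
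$$
  \Ex_{s\in G_y}\left|\left(K_{y,U}1_\cT\right)(s)\right|^2\le\sum_\chi|c_\chi|^2\rho(y,\chi),\quad\text{where}\quad\rho(y,\chi)=\prod_{a\in U}L\left|\kappa_{x_a(y)}(\chi^a)\right|^2.
$$
A second application yields $\left|\Psi_U(\cS\times\cT)\right|^2\le\sum_\chi|c_\chi|^2\,\Ex_y\rho(y,\chi)$. It remains to show that
\begin{equation}
  \label{ie_rho}
  \Ex_y\rho(y,\chi)\le Q^{3r+16\cdot\#U}D^{-\gamma(U)}
\end{equation}
for every $\chi$.

Fix $\chi$ and set $B_a=B(\chi^a)$. By Lemma~\ref{lemma_levels} these sets are admissible in Lemma~\ref{lemma_table}. The factor of $\rho(y,\chi)$ that belongs to $a$ is at most $L$, and it is at most $1/L$ if $x_a(y)\notin B_a$. Let $F(y)$ be the set of vertices $u$ for which $y_u$ is exceptional. If $u\notin F(y)$, the product of the factors with $a\in U\cap A_u$ is at most
$$
  L^{-\#(U\cap A_u)}\cdot L^{2\cdot\#A_u/(p+16)}=L^{-\#(U\cap A_u)}\cdot Q^{2\cdot\#A_u}.
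$$
Thus $F(y)=F$ implies
\begin{equation}
  \label{ie_value}
  \rho(y,\chi)\le Q^{2r}\cdot L^{\#(U\cap A_F)-\#(U\backslash A_F)}.
\end{equation}
Exactly $(\vol(F)+\partial(F))/2$ edges have an endpoint in $F$. If $F(y)=F$, then by Lemma~\ref{lemma_table} there are at most $(\#X)^{\#F}$ possibilities for their labels. So the fraction of labelings with $F(y)=F$ is at most
\begin{equation}
  \label{ie_fraction}
  (\#X)^{\#F}\cdot W^{-(\vol(F)+\partial(F))/2}=(\#X)^{\#F}\cdot D^{-\#A_F-\lambda\,\partial(F)}.
\end{equation}
From $L=Q^{16}D$ we conclude
$$
  L^{\#(U\cap A_F)-\#(U\backslash A_F)}\cdot D^{-\#A_F}\le Q^{16\cdot\#U}\cdot D^{-\#(U\triangle A_F)}.
$$
Hence the product of the bounds (\ref{ie_value}) and (\ref{ie_fraction}) is at most $(\#X)^{\#F}Q^{2r+16\cdot\#U}D^{-\gamma(U)}$. Finally, (\ref{ie_X}) and $\#V\le 2\cdot\#E$ give $\sum_{F\subseteq V}(\#X)^{\#F}\le 2^{\lambda\cdot\#V}\le Q^r$. Summing over $F$ proves (\ref{ie_rho}).
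\end{Proof}

\begin{Proposition}
\label{prop_lower_bound}
There is an absolute constant $c$ such that $v=v(H,p,\tau,\lambda)$ satisfies
$$
  \bdim(v)\ge 2^{(\tau-c)r}
$$
for every $p$-cohesive graph $H$, every $\tau\ge 1$, and every $\lambda\ge h^2$.
\end{Proposition}
\begin{Proof}
Fix the votes of the table voters according to our table and let all voters of a seat vote alike. This turns $v$ into a non-constant monotone function $v'$ of the $rm$ seats, and it turns each weighted game into a weighted game on the seats or a constant. We have $m=4rk^2L+1$ and $L\le h=\log k\le\sqrt{r}$, so that $\log(rm)=O(\sqrt{r})$ with an absolute constant. By Theorem~\ref{thm_BW} there is a monotone formula $\varphi$ for $v'$, with the seats as variables, of size at most $2^{cr}\bdim(v)$. So it suffices to show that $\operatorname{size}(\varphi)\ge Q^r$.

Let $\cS$ be the set of all $s\in\bigcup_yG_y$ that have no entry equal to $M-1$, and let $\cT$ be the set of all $t\in G$ for which $S_1(t)$ is losing. By Lemma~\ref{lemma_coalitions}, $S_0(s)$ is winning for all $s\in\cS$. With $d_0$ from Definition~\ref{def_cohesive} we set
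$$
  d=\lambda d_0\le r/2\quad\text{and}\quad\Psi=\sum_{U\subseteq A,\ \#U\le d}\Psi_U.
$$
This sum has at most $2^r\le Q^r$ terms, and each of them satisfies $3r+16\cdot\#U\le 11r$.

First we show that $\Psi(\cS\times\cT)$ is large. By (\ref{eq_constant}) we have $K_{y,\emptyset}1=1$ and $K_{y,U}1=0$ for $U\neq\emptyset$. So $\Psi(\cS\times G)=\Ex_y\Ex_{s\in G_y}1_\cS(s)$. The set $G_y$ is invariant under adding $L$ to a single entry. Hence each of the $rk$ entries equals $M-1$ for at most a fraction $L/M$ of the elements of $G_y$, and $\Psi(\cS\times G)\ge 1-rkL/M=1/2$. Lemma~\ref{lemma_coalitions} and Lemma~\ref{lemma_norm} give
$$
  \left|\Psi\big(\cS\times(G\backslash\cT)\big)\right|\le Q^r\cdot\left(Q^{-15r}\cdot Q^{11r}\right)^{1/2}=Q^{-r}\le\frac{1}{4}.
$$
Therefore
\begin{equation}
  \label{ie_total}
  \left|\Psi(\cS\times\cT)\right|\ge\frac{1}{4}.
\end{equation}

Now we apply Lemma~\ref{lemma_KW} to $\varphi$, where $s\in\cS$ stands for the seats of $S_0(s)$ and $t\in\cT$ for the seats of $S_1(t)$. Let $\cS'\times\cT'$ be one of the parts. There are a block $a$ and a seat $i$ with $i\in R_0(s^a)$ for all $s\in\cS'$ and $i\notin R_1(t^a)$ for all $t\in\cT'$. By (\ref{eq_inclusion}),
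\begin{equation}
  \label{eq_no_neighbor}
  t^a\neq s^a+e_j\quad\text{for all }s\in\cS',\ t\in\cT',\text{ and }j\in[k].
\end{equation}
If $a\notin U$, then $K_{y,U}+K_{y,U\cup\{a\}}$ is a tensor product whose $a$th factor is $K_{x_a(y)}$. So the value of $\left(K_{y,U}+K_{y,U\cup\{a\}}\right)1_{\cT'}$ at $s$ is a linear combination of values $1_{\cT'}(t)$ with $t^a=s^a+e_j$ for some $j$. For $s\in\cS'$ all of them vanish by (\ref{eq_no_neighbor}). Hence
$$
  \Psi_U(\cS'\times\cT')+\Psi_{U\cup\{a\}}(\cS'\times\cT')=0\quad\text{whenever }a\notin U.
$$
So all terms of $\Psi(\cS'\times\cT')$ cancel in pairs, except those with $\#U=d$ and $a\notin U$.

For $\#U=d$ and $F\subseteq V$ we have $\#(U\triangle A_F)\ge|\#A_F-d|=\lambda\left|\vol(F)-d_0\right|$. As $H$ is $p$-cohesive, this gives $\gamma(U)\ge 36\lambda\cdot\#E/p=18r/p$, i.e., $D^{-\gamma(U)}\le Q^{-18r}$. By Lemma~\ref{lemma_norm},
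$$
  \left|\Psi(\cS'\times\cT')\right|\le Q^r\cdot\left(Q^{11r}\cdot Q^{-18r}\right)^{1/2}\le Q^{-2r}.
$$
Since $\Psi$ is additive, (\ref{ie_total}) implies that there are at least $Q^{2r}/4\ge Q^r$ parts. Thus $\operatorname{size}(\varphi)\ge Q^r$.
\end{Proof}

The number of table voters is governed by $W^\Delta=2^{rp\tau\Delta/\#E}$. So we need cohesive graphs for which $p\tau\Delta/\#E$ stays bounded as $\tau$ grows. The second part of the next lemma is a variant of a known property of binary trees, which Hrube\v{s} and Yehudayoff \cite{HY} used to separate monotone arithmetic circuits from monotone branching programs.

\begin{Lemma}
\label{lemma_graphs}
Let $\tau\ge 2$.
\begin{itemize}
  \item[(1)] The complete graph on $\tau$ vertices is $p$-cohesive for $p=72$.
  \item[(2)] The complete binary tree of depth $8\tau+10$ is $p$-cohesive for $p=\left\lceil 36\cdot\#E/\tau\right\rceil$.
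\end{itemize}
In both cases $p\tau\Delta\le 144\cdot\#E$.
\end{Lemma}
\begin{Proof}
For (1) take $d_0=\#E$. Passing to the complement of $F$ does not change $\left|\vol(F)-d_0\right|+\partial(F)$, so we may assume $l=\#F\le\tau/2$. Then this expression equals
$$
  \#E-l(\tau-1)+l(\tau-l)=\#E-l(l-1)\ge\#E/2.
$$
Moreover, $p\tau\Delta=72\tau(\tau-1)=144\cdot\#E$.

For (2) let $g=4\tau+5$, so that the depth is $2g$, and take $d_0=1+4+\dots+4^{g-1}\le\#E$. We first show that every representation of $d_0$ as a sum of terms $\pm 2^i$, with $i\ge 0$, has at least $g$ terms. Put the positive terms first, so that all partial sums are non-negative. Each term flips a contiguous string of binary digits and so increases the number of maximal runs of ones by at most one. The binary expansion of $d_0$ has $g$ such runs.

Now let $F\subseteq V$ and $\xi=\left|\vol(F)-d_0\right|$. The indicator function of $F$ is a signed sum of the indicator functions of the $\partial(F)$ subtrees below the cut edges, plus that of $V$ if the root lies in $F$. The volume of such a subtree has the form $2^i-3$, and $\vol(V)=2^{2g+2}-4$. So $d_0$ is the sum of at most $\partial(F)+1$ terms $\pm2^i$ and at most $3\,\partial(F)+4+\xi$ terms $\pm 1$. Hence $4\,\partial(F)+5+\xi\ge g$, which gives $\xi+\partial(F)\ge\tau\ge 36\cdot\#E/p$. Finally, $\#E\ge\tau$ and $\Delta=3$ give $p\tau\Delta\le 111\cdot\#E$.
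\end{Proof}

\begin{Theorem}
\label{thm_main}
There are sequences $\left(v_n^{(1)}\right)$ and $\left(v_n^{(2)}\right)$ of complete simple games with $n$ voters, defined for all sufficiently large $n$, with the following properties.
\begin{itemize}
  \item[(1)] The first sequence is in $\mathsf{NP}$, and $\bdim\big(v_n^{(1)}\big)=n^{\Theta(\log\log n)}$.
  \item[(2)] The second sequence is in $\mathsf{P}$, it has monotone circuits of polynomial size, and $\bdim\big(v_n^{(2)}\big)=n^{\Theta(\log\log\log n)}$.
\end{itemize}
\end{Theorem}
\begin{Proof}
For each $\tau\ge 2$ we take $H$ and $p$ from the corresponding part of Lemma~\ref{lemma_graphs}. Then $W^\Delta\le 2^{144r}$. Each of the numbers $r$, $2\cdot\#X$, and $m$ is at most $2^r$. So the number of voters of $v(H,p,\tau,\lambda)$ is
$$
  2n_0+m\left(4^r-1\right)\le 2r\cdot W^\Delta\cdot\#X+m4^r\le 2^{150r}.
$$
The smallest admissible value of $r$ is $r_0(\tau)=2h^2\cdot\#E$, and
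$$
  \log r_0(\tau)=1+\log\#E+2(3p+52)(p+16)\tau.
$$
This is $\Theta(\tau)$ in case (1) and $2^{\Theta(\tau)}$ in case (2).

Given a sufficiently large $n$, let $\tau$ be the largest integer with $150\,r_0(\tau)\le\log n$, and let $\lambda=\left\lfloor\log n/(300\cdot\#E)\right\rfloor$. Then $\lambda\ge h^2$ and $\frac{1}{300}\log n\le r\le\frac{1}{150}\log n$. Moreover, $\tau=\Theta(\log\log n)$ in case (1) and $\tau=\Theta(\log\log\log n)$ in case (2). We append null voters to $v(H,p,\tau,\lambda)$ until there are $n$ voters, which affects neither completeness nor the Boolean dimension. By Proposition~\ref{prop_lower_bound} the Boolean dimension is at least $2^{(\tau-c)r}=n^{\Omega(\tau)}$.

For the remaining claims, note that each $v_{u,\eta}$ is a formula in prefix games of size at most $r\cdot\#X\cdot(2kM+3)=n^{O(1)}$. There are at most $\#V\cdot W^\Delta=n^{O(1)}$ of these formulas, and they can be written down in time polynomial in $n$.

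In case (1), a labeling $y$ as in (\ref{eq_game}) certifies that a coalition is winning, so the sequence is in $\mathsf{NP}$. There are $D^r=2^{72\tau r}$ labelings, so that (\ref{eq_game}) has size $n^{O(\tau)}$.

In case (2) we evaluate (\ref{eq_game}) from the leaves to the root. For a vertex $u$ other than the root let $\pi(u)$ be the edge to its parent, and for $w\in[W]$ set
$$
  \widetilde{v}_{u,w}=\bigvee_{\substack{\eta\in[W]^{E_u}\\ \eta(\pi(u))=w}}\Big(v_{u,\eta}\wedge\bigwedge_{u'\text{ child of }u}\widetilde{v}_{u',\eta(\pi(u'))}\Big).
$$
The same expression for the root, without a condition on $\eta$, equals $v$ by distributivity. This is a monotone circuit of polynomial size in prefix games, which can be constructed in polynomial time. Prefix games have monotone circuits of polynomial size, since a coalition wins $P_{j,q}$ exactly if it wins $P_{j-1,q}$, or contains $j$ and has at least $q-1$ members in $[j-1]$. So the sequence is in $\mathsf{P}$ and has monotone circuits of polynomial size. If we unfold the recursion into a formula in prefix games, each of the $O(\tau)$ levels of the tree multiplies the size by at most $3W^3\le 3n$. So the Boolean dimension is $n^{O(\tau)}$.
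\end{Proof}

A single vote is a weighted game, so every monotone formula for $v$ has size at least $\bdim(v)$. Thus the superpolynomial gap between monotone circuits and monotone formulas found by Karchmer and Wigderson \cite{KW} already occurs when the variables are totally ordered by influence:

\begin{Corollary}
There is a sequence of regular Boolean functions in $n$ variables that has monotone circuits of polynomial size and requires monotone formulas of size $n^{\Omega(\log\log\log n)}$.
\end{Corollary}

We do not know whether negations can shorten the description of a complete simple game superpolynomially. However, Theorem~\ref{thm_main}(2) shows what an analogue of Berkowitz's theorem would imply. Suppose that the Boolean dimension of every complete simple game were polynomially bounded in $n$ and the size of its smallest formula with $\wedge$, $\vee$, and $\neg$. Then $\big(v_n^{(2)}\big)$ would have no such formulas of polynomial size, and so $\mathsf{P}\not\subseteq\mathsf{NC}^1$.

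We remark that our bounds are purely asymptotic, and we have not tried to reduce the very large constants. The construction has room for only $O(\log n)$ blocks, because the delegations double in size, and each block contributes a factor $Q\le h\le\log n$ to the lower bound. So an explicit lower bound beyond $n^{O(\log\log n)}$ needs a different construction. The gap to the exponential bound of \cite{Kurz} remains open.

\end{document}
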